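# Counting the Looking Glasses: Reflection Order Grows Quadratically with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep narrow networks with absolute value activation can bend along planes through iterated reflections of their training points. We determine how many reflections are needed to reach these planes. In the data feature sub-library of depth $L$, the largest reflection order is $L^2/3+O(L)$. This disproves the linear bound $2(L-3)$ stated by Zeger and Pilanci, which already fails at depth $7$. Quadratic order occurs with high probability in the sub-library of $O(L^2)$ uniformly random samples. On an open set of datasets with $O(L)$ samples, it occurs in every globally optimal network. On other open sets, the optimal function has $2^{L-1}-1$ breakplanes, and none contains a reflection other than a training point.

## 1 Introduction

Convex reformulations describe a trained network in terms of its training points. For absolute value networks, Zeger and Pilanci (2024) found that this description involves reflections: a feature can bend at the mirror image of one sample in another, and deeper features bend at mirror images of mirror images. They measure the effect of depth by the order of these reflections. This raises an inverse question:

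> ***Which combinations of training points can serve as mirrors in an optimal network, and how many reflections does it take to build them?***

We answer it by writing the mirrors in terms of inverses of sign matrices. **At depth $L$, a mirror can require about $L^2/3$ reflections, and some optimal mirrors cannot be reached by reflections at all.**

A *deep narrow network* of depth $L\ge3$ and width $m$ maps a row vector $\mathbf x\in\mathbb R^{1\times d}$ to

$$
f(\mathbf x)=\xi+\sum_{i=1}^m\alpha_i\Big|\cdots\big|\,|\mathbf x\mathbf W^{(i,1)}+b^{(i,1)}|\,w^{(i,2)}+b^{(i,2)}\big|\cdots w^{(i,L-1)}+b^{(i,L-1)}\Big|.
$$

Given a data matrix $\mathbf X$ with rows $\mathbf x_1,\dots,\mathbf x_N$, labels $\mathbf y$, and $\beta>0$, the *training problem* is to minimize

$$
\frac12\|f(\mathbf X)-\mathbf y\|_2^2+\frac\beta L\sum_{i=1}^m\Big(|\alpha_i|^L+\|\mathbf W^{(i,1)}\|_1^L+\sum_{l=2}^{L-1}|w^{(i,l)}|^L\Big).\tag{1}
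$$

Throughout, $k=L-1$. Every nonconstant unit is a multiple of a *feature* $\phi_{\mathbf b}(\mathbf x\mathbf w)$, where $\|\mathbf w\|_1=1$, $\mathbf b\in\mathbb R^k$, and

$$
\phi_{\mathbf b}(u)=\big|\cdots\big||u-b_1|-b_2\big|\cdots-b_k\big|.
$$

A *breakpoint* is a point $t$ where $\phi_{\mathbf b}$ changes slope. The corresponding *breakplane* is $\{\mathbf x:\mathbf x\mathbf w=t\}$.

We use the definition of order given by Zeger and Pilanci. Training points are reflections of order $0$. If $\mathbf r$ is a reflection of order $t$, then $2\mathbf x_n-\mathbf r$ and $2\mathbf r-\mathbf x_n$ are reflections of order $t+1$. Training points may be reused. The *order of a breakplane* is the least order of a reflection lying on it, or $\infty$ if there is none.

**Significance:** The lower bounds hold for the optimal function itself. Hence no Lasso dictionary whose breakplanes have order $O(L)$ can be equivalent to the training problem at all depths.

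### 1.1 Related Work

Pilanci and Ergen (2020) gave exact convex formulations of two-layer networks. Zeger et al. (2024) found reflection features in deep networks on one-dimensional data, and Zeger and Pilanci (2024) extended them to every input dimension. To our knowledge, the linear bound in the latter paper is the only previous estimate of reflection order at general depth. Recent work of Nakhleh and Nowak (2026) and Ongie and Parhi (2026) studies the function spaces generated by norm-constrained deep networks. Our subject is the location of the breakplanes.

Several tools come from elsewhere. The inequality in Theorem 4.1 is a form of Brown's (1961) criterion for complete sequences. Our upper bound combines digit-by-digit rounding, as in Lovász, Spencer and Vesztergombi (1986), with an inequality of Béjian and Faure (1977) for the van der Corput sequence. The lower bound uses arithmetic in base $-2$ (Knuth, 1997, §4.1). The random recursion in Appendix C is of the kind studied by Viswanath and Trefethen (1998). Certifying optimality through slopes follows the minimum norm analysis of Zeger et al. (2024). Our sensitivity bound uses the ill-conditioned matrices of Alon and Vu (1997).

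### 1.2 Contributions

- We list exactly the coefficient vectors that locate breakplanes in the data feature sub-library (Theorem 4.1).
- We show that their maximum order is $L^2/3+O(L)$ (Theorem 4.2), and that quadratic order appears on random data (Theorem 4.3).
- We force these breakplanes, and others that contain no reflections, into every optimal network on open sets of datasets (Theorem 4.4, Corollary 4.5).

### 1.3 Notation

The canonical basis vectors of any coordinate space are $e_i$, and $u_n=\mathbf x_ne_1$ is the first coordinate of a sample. The data are *generic* if $u_1,\dots,u_N$ are linearly independent over $\mathbb Q$. Almost every dataset is generic.

An *address of length $l$* is a row vector $(1,\pm1,\dots,\pm1,0,\dots,0)\in\mathbb Z^k$ with $l$ nonzero entries. There are $2^k-1$ addresses in total. With an empty bias vector, $\phi$ is the identity.

## 2 Background: Reflections and Signed Binary Expansions

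A reflection is a combination $\sum_nc_n\mathbf x_n$ with $\sum_nc_n=1$. Its coefficient vector is obtained from a basis vector by two kinds of move:

$$
\text{flip: }\ \mathbf c\mapsto2e_n-\mathbf c,\qquad\text{doubling: }\ \mathbf c\mapsto2\mathbf c-e_n.
$$

Let $\operatorname{ord}(\mathbf c)$ be the least number of moves producing $\mathbf c$. For generic data, distinct rational combinations have distinct first coordinates. Therefore, if $\mathbf c$ is rational, the plane with normal $e_1$ through $\sum_nc_n\mathbf x_n$ has order exactly $\operatorname{ord}(\mathbf c)$.

**Lemma 2.1.** *A sequence of $t$ moves expresses its result as a sum of $t+1$ terms $\pm2^je_n$ with $j\ge0$. Exactly one term has exponent $0$. At each exponent, the numbers of positive and negative terms differ by at most $2$.*

The proof is in Appendix B. In particular, the coefficient vector of a reflection has exactly one odd entry.

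## 3 Prior Work on Reflection Features

Choose $\mathbf w$ and samples $\mathbf x_{n_1},\dots,\mathbf x_{n_k}$, which we call *anchors*. Set

$$
b_l=\phi_{(b_1,\dots,b_{l-1})}(\mathbf x_{n_l}\mathbf w),\qquad l=1,\dots,k,\tag{2}
$$

so that layer $l$ folds at the image of the $l$th anchor. These features form the *data feature sub-library*. Zeger and Pilanci also allow the first anchor to be the midpoint of two samples. Our upper bound covers that variant if the midpoint is counted as a sample.

Theorem 4.5 of Zeger and Pilanci (2024), together with its proof, asserts that for $L>3$ these features bend at reflections of order at most $2(L-3)$. The induction charges two additional reflections per layer. However, undoing one fold can mirror many different points of an expression independently, and the cost of this turns out to be unbounded. Their Lasso equivalence does not depend on the linear bound.

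## 4 Main Results

We first describe the sub-library and then turn to optimal networks. The proofs are in Appendices A–D.

### 4.1 The data feature sub-library

Call $\mathbf c\in\mathbb Z^k$ *admissible* if its entries sum to $1$, its last nonzero entry is $\pm1$, its other entries are even, and

$$
|c_l|\le1+\sum_{j>l}|c_j|\qquad\text{for every }l.\tag{3}
$$

**Theorem 4.1 (Catalogue of mirrors).** *Every breakplane of a sub-library feature contains $\sum_lc_l\mathbf x_{n_l}$ for some admissible $\mathbf c$. Conversely, every admissible $\mathbf c$ arises in this way, with $\mathbf w=e_1$, on a nonempty open set of anchors.*

Condition (3) lets the coefficients double from layer to layer while leaving most of their binary digits free. A single mirror can thus carry quadratically many digits. The next result gives the cost of producing them.

**Theorem 4.2 (Quadratic reflection order).** *Let $L\ge4$ and $d\ge1$. The largest order $\rho(L)$ of a breakplane in the depth-$L$ sub-library, over all datasets in $\mathbb R^d$, satisfies*

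$$
\frac{(L-3)(L-4)}3\le\rho(L)\le\frac{(L+2)^2}3.
$$

The extremal coefficients are specially chosen, but quadratic growth also occurs on unstructured data.

**Theorem 4.3 (Random data).** *There is an absolute constant $\gamma>0$ such that the following holds for all large $L$. Draw $N\ge16L^2$ independent uniform samples from $[0,1]^d$. With probability at least $1-e^{-\gamma L}$, some sub-library feature has $2^{L-1}-1$ breakplanes, and all but an $e^{-\gamma L}$ fraction of them have order at least $\gamma L^2$.*

**Other ways of counting:** Suppose that any two previously constructed points may be reflected or averaged, with free reuse of intermediate results. Some admissible vectors still require $\Omega(L^2/\log L)$ operations (Appendix B).

**What remains linear:** If both arguments of a reflection may be compound expressions, their *nesting depth* can be kept at most $L-2$. Indeed, undoing the first fold replaces each folded sample in an expression by either $\mathbf x_n$ or $2\mathbf x_{n_1}-\mathbf x_n$. This adds one level of nesting, although it may add many reflections.

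### 4.2 Optimal networks

A dictionary may contain features that are never needed. The next theorem shows that every admissible vector is needed for some data, along with a larger family.

**Theorem 4.4 (Optimal networks invert sign matrices).** *Let $L\ge3$, $d\ge1$, $N\ge12L$ and $\beta>0$. Let $\mathbf S$ be any invertible $k\times k$ matrix whose rows are addresses. There is a nonempty open set of datasets $(\mathbf X,\mathbf y)$ on which, for every width $m\ge1$, problem (1) has a minimizer and all minimizers compute the same function*

$$
f^*(\mathbf x)=\xi+\alpha\,\phi_{\mathbf b}(\mathbf xe_1),\qquad\alpha>0,\qquad\mathbf b=\mathbf S^{-1}(u_1,\dots,u_k)^T.
$$

*This function has $2^k-1$ breakplanes, one through $\sum_l(\mathbf s\mathbf S^{-1})_l\,\mathbf x_l$ for each address $\mathbf s$.*

Lower triangular matrices give sub-library features. Other matrices give mirrors of a different kind.

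**Corollary 4.5.** *Each of the following holds for all generic datasets in some nonempty open set.*

1. *For $L\ge4$, every optimal network has a breakplane of finite order at least $(L-3)(L-4)/3$.*
2. *For $L\ge5$, every optimal network is symmetric about the plane with normal $e_1$ through $(\mathbf x_1+2\mathbf x_2+\mathbf x_3+2\mathbf x_4)/6$. No sequence of reflections and midpoints, starting from the data, reaches this plane.*
3. *For $L\ge3$, no breakplane of an optimal network contains a reflection other than a training point. Moreover, one breakplane moves at rate at least $L^{(1/2-o(1))L}$ when a single sample is moved and the labels are fixed.*

## 5 Numerical Example

The following instance can be checked by hand. Take $L=7$ and $d=1$. The table follows each anchor through the folds, with the bias $b_l$ from (2) in bold.

| $l$ | $u_l$ | fold 1 | fold 2 | fold 3 | fold 4 | fold 5 |
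|---|---|---|---|---|---|---|
| 1 | **32** | | | | | |
| 2 | 48 | **16** | | | | |
| 3 | 24 | 8 | **8** | | | |
| 4 | 12 | 20 | 4 | **4** | | |
| 5 | 6 | 26 | 10 | 2 | **2** | |
| 6 | 19 | 13 | 3 | 5 | 1 | **1** |

No entry vanishes, so the signs inside the absolute values persist under small perturbations. For all nearby data, the rightmost breakpoint is

$$
b_1+\dots+b_6=-26u_1+14u_2+6u_3+4u_4+2u_5+u_6.
$$

The six coefficients require $3,2,2,1,1,1$ signed powers of two, respectively. For generic nearby data, Lemma 2.1 gives order at least $9$, whereas $2(L-3)=8$.

## 6 Conclusion

Reflection order grows as $L^2/3$ in the data feature sub-library, and optimal networks can be forced to attain this growth or to leave the set of reflections entirely. The lower bounds concern exact incidence for generic data. Arithmetic relations, such as those in an integer grid, can shorten reflections. We do not determine which orders the Lasso selects for typical labels.

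## Appendix A: Breakpoints and Addresses

A *gap* is an interval between consecutive breakpoints. Call $\mathbf b$ *full* if $\phi_{\mathbf b}$ has $2^k-1$ breakpoints.

**Lemma A.1.** *Let $\mathbf b\in\mathbb R^k$.*

1. *Every breakpoint equals $\mathbf s\mathbf b$ for an address $\mathbf s$.*
2. *The gaps have at most $k-1$ distinct lengths.*
3. *If $\mathbf b$ is full, then $\mathbf s\mapsto\mathbf s\mathbf b$ is strictly increasing in lexicographic order. Moreover, $\phi_{(b_1,\dots,b_{l-1})}(\mathbf s\mathbf b)=b_l$ for every address of length $l$.*
4. *If $r_l:=b_l-\sum_{j>l}b_j>0$ for $2\le l\le k$, then $\mathbf b$ is full and its gap lengths are $r_2,\dots,r_k$.*

*Proof.* We use induction on $k$, the case $k=1$ being immediate. Let $\mathbf b'=(b_2,\dots,b_k)$, and let $B(\cdot)$ denote the set of breakpoints. All slopes are $\pm1$, and $\phi_{\mathbf b}(u)=\phi_{\mathbf b'}(|u-b_1|)$. Hence

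$$
B(\mathbf b)=\{b_1\}\cup\{b_1\pm t:\ t\in B(\mathbf b'),\ t>0\}.
$$

This gives part 1. The only possible new gap length is the least positive element of $B(\mathbf b')$, which gives part 2.

The vector $\mathbf b$ is full exactly when $\mathbf b'$ is full and $B(\mathbf b')\subset(0,\infty)$. In that case an address $\mathbf s=(1,\pm\mathbf s')$ has $\mathbf s\mathbf b-b_1=\pm\mathbf s'\mathbf b'$ with $\mathbf s'\mathbf b'>0$, and part 3 follows. In part 4, $\mathbf b'$ is full by induction, and its least breakpoint is $r_2>0$. ∎

**Lemma A.2.** *A vector $\mathbf c$ is admissible if and only if $\mathbf c\mathbf S=\mathbf s$ for some address $\mathbf s$ and some matrix $\mathbf S$ whose $l$th row is an address of length $l$.*

*Proof.* Suppose $\mathbf c\mathbf S=\mathbf s$, where $\mathbf s$ has length $h$. Back substitution gives $c_l=0$ for $l>h$, $c_h=\pm1$, and

$$
S_{ll}c_l=s_l-\sum_{j>l}S_{jl}c_j\qquad(l<h).\tag{4}
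$$

By downward induction, each such $c_l$ is even and satisfies (3). The first column gives $\sum_lc_l=1$.

Conversely, let $\mathbf c$ be admissible with last nonzero entry $c_h$. Put $\sigma_l=1+\sum_{j>l}|c_j|$. For $l<h$, the signed sums $\pm1\pm c_{l+1}\pm\dots\pm c_h$ are exactly the even integers in $[-\sigma_l,\sigma_l]$. This is clear for $l=h-1$, and it persists when an even $c_l$ with $|c_l|\le\sigma_l$ is included.

We can therefore choose the signs in (4) separately in each column $2\le l<h$. Set $S_{hh}=1$ and $s_h=c_h$. The first column, which consists of ones, gives the right equation because $\sum_lc_l=1$. The remaining signs are arbitrary. ∎

**Proof of Theorem 4.1.** Undoing the absolute values in (2) gives $\mathbf x_{n_l}\mathbf w=b_1\pm b_2\pm\dots\pm b_l$. Thus the vector of projected anchors is $\mathbf S\mathbf b$, with $\mathbf S$ as in Lemma A.2. Every breakpoint has the form

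$$
\mathbf s\mathbf b=\sum_l(\mathbf s\mathbf S^{-1})_l\,\mathbf x_{n_l}\mathbf w,
$$

and $\mathbf s\mathbf S^{-1}$ is admissible.

For the converse, take $\mathbf S,\mathbf s$ from Lemma A.2. Consider anchors whose first coordinates are $\mathbf S\mathbf b$, with $\mathbf b$ as in Lemma A.1(4). These form an open set. Lemma A.1(3) shows that (2) holds, and $\mathbf s\mathbf b$ is a breakpoint because $\mathbf b$ is full. ∎

## Appendix B: The Maximum Order

**Proof of Lemma 2.1.** Expand the moves. A flip followed by exactly $j$ doublings contributes a term of exponent $j+1$. Flips with the same $j$ are consecutive moves, so their terms alternate in sign. A doubling followed by exactly $j$ further doublings contributes a term of exponent $j$. If there are $J$ doublings, the initial vector has exponent $J$. Thus each exponent $0,\dots,J$ has exactly one term that does not come from a flip, and no flip has exponent $0$. ∎

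**Proof of Theorem 4.2.**

*Upper bound.* By Theorem 4.1, it suffices to bound $\operatorname{ord}(\mathbf c)$ for admissible $\mathbf c$. Let $c_h$ be its last nonzero entry, and write $\mathbf c=e_h+2\mathbf a$. Then $\mathbf a$ is an integer vector with sum zero. By (3),

$$
|a_h|\le1,\qquad|a_{h-j}|\le2^{j-1}\quad(1\le j<h).\tag{5}
$$

Put $J=L-3$. Suppose $\mathbf a=\sum_{j=0}^J2^j\mathbf d_j$, where each $\mathbf d_j$ is an integer vector with sum zero. Two flips add $2(e_p-e_q)$ to any vector, and the doubling with $e_h$ sends $e_h+\mathbf v$ to $e_h+2\mathbf v$. Horner's rule therefore gives

$$
\operatorname{ord}(\mathbf c)\le J+\sum_{j=0}^J\|\mathbf d_j\|_1.\tag{6}
$$

We choose the $\mathbf d_j$ at random. Start with $\mathbf a^{(0)}=\mathbf a$. For $j<J$, the vector $\mathbf a^{(j)}$ has sum zero, so its odd entries can be paired. Let $\mathbf d_j$ be the sum of $\pm(e_p-e_q)$ over these pairs, with independent fair signs, and set $\mathbf a^{(j+1)}=(\mathbf a^{(j)}-\mathbf d_j)/2$. Finally, set $\mathbf d_J=\mathbf a^{(J)}$.

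By induction, $\mathbb E\,a_i^{(j)}=a_i/2^j$ and $|a_i^{(j)}-a_i/2^j|<1$. So $a_i^{(j)}$ is an unbiased rounding of $a_i/2^j$ to an adjacent integer. In particular, (5) gives $|a_i^{(J)}|\le1$. For every $j\le J$, it follows that

$$
\mathbb E\,|(\mathbf d_j)_i|=\Pr\big[a_i^{(j)}\text{ is odd}\big]=\operatorname{dist}(a_i/2^j,2\mathbb Z)=:\tau_j.
$$

These numbers satisfy $\tau_j=\min\{2\tau_{j+1},\,2-2\tau_{j+1}\}$, and hence $\tau_j+2\tau_{j+1}\le2$. Suppose $|a_i|\le2^M$. Summing over $j<M$ gives

$$
3\sum_{j=0}^M\tau_j\le2M+2\tau_0+\tau_M\le2M+3.
$$

For $j>M$ we have $\tau_j\le2^{M-j}$. Thus $\sum_j\tau_j\le\frac23M+2$, which is the Béjian–Faure inequality. With $n=L-2$, taking expectations in (6) and using (5) gives

$$
\operatorname{ord}(\mathbf c)\le(n-1)+\frac23\sum_{j=1}^n(j-1)+2(n+1)=\frac{n^2+8n+3}3\le\frac{(L+2)^2}3.
$$

*Lower bound.* Put $M=L-3$ and define

$$
c_k=1,\qquad c_{k-j}=\sum_{i=1}^j(-2)^i\quad(1\le j\le M),\qquad c_1=1-\sum_{l\ge2}c_l.\tag{7}
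$$

The numbers $g_j=|c_{k-j}|/2$ satisfy $g_1=1$ and $g_{j+1}=2g_j+(-1)^j$. So $g_j-\sum_{i<j}g_i$ alternates between $1$ and $0$, which proves (3) for $2\le l<k$. The entry $c_1$ is even and satisfies (3) by the triangle inequality. Thus $\mathbf c$ is admissible.

Suppose $t$ moves produce $\mathbf c$, possibly using additional samples. In the expansion of Lemma 2.1, consider the terms with exponent $1\le i\le M$. Let $p$ count those with coefficient $(-2)^i$, and let $q$ count those with coefficient $-(-2)^i$. The lemma gives

$$
t\ge p+q,\qquad|p-q|\le2M.
$$

Let $p_j,q_j$ be the corresponding counts in coordinate $k-j$. We claim that $p_j+2q_j\ge j$. The only term of exponent $0$ lies in the odd coordinate $k$, so it plays no role. Work in coordinate $k-j$ modulo $2^{j+1}$, discarding exponents above $j$. First apply

$$
-(-2)^i=(-2)^i+(-2)^{i+1}.
$$

This leaves a sum of at most $p_j+2q_j$ powers of $-2$. Next, for $i=1,\dots,j$ in turn, remove repeated powers using

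$$
(-2)^i+(-2)^i=(-2)^{i+1}+(-2)^{i+2}.
$$

The number of terms never increases, and we end with a subset of $\{(-2)^1,\dots,(-2)^j\}$. Distinct subsets have distinct sums modulo $2^{j+1}$. By (7), the subset has all $j$ elements, which proves the claim.

Summing over $j$ gives $p+2q\ge M(M+1)/2$. Therefore

$$
t\ge p+q=\tfrac23(p+2q)+\tfrac13(p-q)\ge\frac{M(M-1)}3.
$$

Theorem 4.1 realizes $\mathbf c$ on generic data, where the breakplane has order $\operatorname{ord}(\mathbf c)$. ∎

**Reuse and averaging.** Set $c_k=1$. For $l=k-1,\dots,2$, choose any even $c_l$ with $\sigma_l/2\le|c_l|\le\sigma_l$, and then fix $c_1$ by the sum. There are at least $\sigma_l/2\ge(3/2)^{k-1-l}$ choices at step $l$. This gives $2^{\Omega(k^2)}$ admissible vectors.

A construction of one of them may be assumed to use only anchors, since replacing every other basis vector by $e_1$ preserves the result. With at most $t\ge1$ reflections or averages, one can produce only $(k+t)^{O(t)}$ vectors. Some admissible vector therefore needs $t=\Omega(k^2/\log k)$.

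## Appendix C: Random Data

**Proof of Theorem 4.3.** Take $\mathbf w=e_1$. The data are almost surely generic.

*Step 1: anchors with independent addresses.* Let $\theta=\frac12(1-\frac1k)$ and $I_l=[(1-\frac1k)\theta^l,\theta^l]$. If every $b_l$ lies in $I_l$, then

$$
\sum_{j>l}b_j<\theta^l\,\frac{k-1}{k+1}<b_l.
$$

So every initial segment of $\mathbf b$ is full, with all breakpoints in $(0,1)$.

Given $b_1,\dots,b_{l-1}$ in these intervals, let $E_l$ be the preimage of $I_l$ under $\phi_{(b_1,\dots,b_{l-1})}$. By Lemma A.1(3), $E_l$ consists of $2^{l-1}$ disjoint subintervals of $(0,1)$ of length $|I_l|$, one for each address of length $l$. Its measure is $\frac1{2k}(1-\frac1k)^l\ge\frac1{8k}$.

Extend the data to an infinite independent sequence and scan it once. At stage $l$, take as anchor the next sample whose first coordinate lies in $E_l$. Then $b_l\in I_l$, and the address of this anchor is uniform and independent of the past. Hence the entries $S_{jl}$ with $2\le l\le j$ are independent fair signs. By the Chernoff bound, the scan ends within $16k^2$ samples with probability at least $1-e^{-k/4}$.

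*Step 2: many well-separated coefficients.* Fix an address $\mathbf s$ of length $h\ge k/2$, and let $\mathbf c=\mathbf s\mathbf S^{-1}$. Reveal the columns of $\mathbf S$ from right to left. By (4), for $2\le l<h$ the conditional law of $c_l$ is that of $\pm1+\sum_{j>l}\pm c_j$ with independent fair signs.

Its second moment is $Q_l=1+\sum_{j>l}c_j^2$, and its fourth moment is at most $3Q_l^2$. Call $l$ *large* if $c_l^2\ge Q_l/2$. By the Paley–Zygmund inequality, this has conditional probability at least $1/12$. Except with probability $e^{-\Omega(h)}$, there are at least $h/28$ large indices in $(h/2,h)$.

Each large index multiplies $Q$ by at least $3/2$. If $l'<l$ are large and six large indices lie between them, then

$$
c_{l'}^2\ge\tfrac12(3/2)^6c_l^2>4c_l^2.
$$

Keeping every seventh large index gives at least $h/200$ coefficients, each more than twice the preceding one in absolute value. Their signed sums are all distinct. On this event, each $c_l$ with $2\le l\le h/2$ takes any given value with conditional probability at most $2^{-h/200}$.

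*Step 3: few integers have short expansions.* By (3), $|c_l|\le2^h$, so $c_l$ is determined modulo $2^{h+2}$. A shortest expansion in signed powers of two has distinct exponents. Hence the number of possible values having an expansion with at most $\varepsilon h$ terms is at most

$$
\sum_{r\le\varepsilon h}2^r\binom{h+2}r\le2^{h/400},
$$

for a small absolute constant $\varepsilon>0$ and large $h$. By a union bound, except with probability $e^{-\Omega(h)}$, every $c_l$ with $2\le l\le h/2$ needs more than $\varepsilon h$ terms. Lemma 2.1 then gives $\operatorname{ord}(\mathbf c)=\Omega(k^2)$.

Addresses of length below $k/2$ form an exponentially small fraction of all addresses. Markov's inequality, applied to the fraction of addresses for which the bound fails, completes the proof. ∎

## Appendix D: Optimal Networks

A *signed feature* is a feature or its negative.

**Proof of Theorem 4.4.**

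*Step 1: the samples.* Choose distinct $r_2,\dots,r_k\in(1,1+2^{-k-2})$, and a full $\mathbf b$ with these gap lengths, using Lemma A.1(4). Choose $0<\eta<1/4$ so that the intervals $[r_l-2\eta,r_l+2\eta]$ are disjoint and lie in $(1,1+2^{-k-2})$.

Call the $k$ entries of $\mathbf S\mathbf b$ anchors. Mark the anchors, the first and last breakpoints, and both ends of one gap of each length. At most $3k$ breakpoints are marked.

In each linear piece adjacent to a marked breakpoint, choose a closed *test interval* of positive length. If an end of the piece is an anchor, the test interval ends there too. Every other endpoint of the test interval lies in the interior of the piece, within $\eta$ of the corresponding end when that end is finite.

There are at most $12k$ endpoints. Place samples at them on the first coordinate axis, with the anchors as $\mathbf x_1,\dots,\mathbf x_k$. Place the remaining samples anywhere.

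Now let $\mathbf X$ vary in a small open neighborhood $U$, with $\mathbf b=\mathbf S^{-1}(u_1,\dots,u_k)^T$. All the properties above persist for the first coordinates. In addition, for every test interval $[u_p,u_q]$, the first coordinate of $\mathbf x_q-\mathbf x_p$ is strictly the largest in absolute value. Write $\Phi(\mathbf x)=\phi_{\mathbf b}(\mathbf xe_1)$.

*Step 2: the test intervals determine the feature.* Define

$$
\lambda_0=\sum_{[u_p,u_q]}\varsigma_{pq}(e_q-e_p),
$$

where the sum runs over test intervals and $\varsigma_{pq}=\pm1$ is the slope of $\phi_{\mathbf b}$ there. This vector is orthogonal to $\mathbf 1$ and does not depend on $\mathbf X\in U$. We claim that $\Phi$ is the only signed feature $\psi$ maximizing $\lambda_0^T\psi(\mathbf X)$.

For $\psi=\pm\phi_{\mathbf b'}(\mathbf x\mathbf w)$, each test interval satisfies

$$
\varsigma_{pq}\big(\psi(\mathbf x_q)-\psi(\mathbf x_p)\big)\le|(\mathbf x_q-\mathbf x_p)\mathbf w|\le u_q-u_p,
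$$

and $\Phi$ attains equality in all of these. A maximizer must therefore have $\mathbf w=\pm e_1$. Negating $b_1'$ if necessary, take $\mathbf w=e_1$. Equality also forces $\psi$ to have the same slope as $\Phi$ throughout every test interval.

Thus $\psi$ has a breakpoint within $\eta$ of each marked breakpoint, and a breakpoint exactly at each anchor. Each of the $k-1$ selected gaps gives a gap of $\psi$ with length in $[r_l-2\eta,r_l+2\eta]$. These lengths are distinct. By Lemma A.1(2), *every* gap of $\psi$ has length in $(1,1+2^{-k-2})$.

For either function, two breakpoints separated by $j$ gaps are consequently at distance in $[j,j+1/4]$. Since $2\eta<1/2$, corresponding marked breakpoints are separated by the same number of gaps in both functions. Applied to the first and last breakpoints, this shows that $\mathbf b'$ is full. It then shows that each anchor has the same rank among the breakpoints of both functions.

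By Lemma A.1(3), each anchor has the same address in both, so $\mathbf S\mathbf b'=\mathbf S\mathbf b$. Hence $\mathbf b'=\mathbf b$, and the slopes fix the sign. This proves the claim.

*Step 3: stability.* Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. For fixed $\mathbf X$, the vector $\Pi\psi(\mathbf X)$ is piecewise linear in $(\mathbf w,\mathbf b')$, with finitely many closed polyhedral pieces. It is bounded, because features are uniformly Lipschitz. The convex hull of these vectors is therefore a polytope, on which $\lambda_0$ has the unique maximizer $\Pi\Phi(\mathbf X)$.

Checking vertices and using convexity, we obtain $\kappa>0$ such that

$$
\lambda_0^T\big(\Phi(\mathbf X)-\psi(\mathbf X)\big)\ge\kappa\,\big\|\Pi\big(\Phi(\mathbf X)-\psi(\mathbf X)\big)\big\|_2\quad\text{for all }\psi.\tag{8}
$$

For fixed $\kappa$, condition (8) is closed in $\mathbf X\in U$. By Baire's theorem, we may shrink $U$ to a nonempty open set on which a single $\kappa$ works.

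Let $\Lambda$ be the open cone in $\mathbf 1^\perp$ generated by the ball $\|\lambda-\lambda_0\|_2<\kappa$. By (8) and Step 2, $\Phi$ is the only signed feature maximizing $\lambda^T\psi(\mathbf X)$, for every $\lambda\in\Lambda$ and $\mathbf X\in U$.

*Step 4: the labels.* Since $\Phi(\mathbf X)$ is not constant, every $\mathbf y$ has a unique decomposition

$$
\mathbf y=\xi\mathbf 1+\alpha\Phi(\mathbf X)+\lambda,\qquad\lambda^T\mathbf 1=0,\qquad\lambda^T\Phi(\mathbf X)=\beta,
$$

and it depends continuously on $(\mathbf X,\mathbf y)$. The conditions $\mathbf X\in U$, $\alpha>0$ and $\lambda\in\Lambda$ define an open set. It is nonempty because $\lambda_0^T\Phi(\mathbf X)>0$. Fix a dataset in this set.

Any network can be written as $f=\xi'+\sum_iz_i\psi_i$, where the $\psi_i$ are signed features and $z_i\ge0$ is the product of the weight norms in unit $i$. By the AM–GM inequality, its penalty is at least $\beta\sum_iz_i\ge\lambda^Tf(\mathbf X)$. Its objective is therefore at least

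$$
\tfrac12\|f(\mathbf X)-\mathbf y\|_2^2+\lambda^Tf(\mathbf X),
$$

which is minimized exactly when $f(\mathbf X)=\mathbf y-\lambda$.

The function $\xi+\alpha\Phi$ attains this bound with one unit, all of whose weight norms equal $\alpha^{1/L}$. In any other minimizer, equality forces $\psi_i=\Phi$ whenever $z_i>0$, and also $f(\mathbf X)=\mathbf y-\lambda$. Hence $f=\xi+\alpha\Phi$. Since $\mathbf b$ is full, its breakplanes are as stated. ∎

**Proof of Corollary 4.5.** Each part applies Theorem 4.4 to a different matrix.

1. Use the triangular matrix that Lemma A.2 gives for the vector (7). Appendix B bounds its order from above and below.

2. Take the first four rows
$$
(1,1,1,1),\quad(1,1,-1,0),\quad(1,-1,1,-1),\quad(1,-1,0,0),
$$
padded with zeros, and append addresses of lengths $5,\dots,k$. The determinant is $\pm6$. The combination of these four rows with weights $\frac16,\frac13,\frac16,\frac13$ is $(1,0,\dots,0)$. This gives the stated formula for the center of symmetry $b_1$. Reflections and midpoints only produce coefficients whose denominators are powers of two, so genericity excludes them.

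3. Alon and Vu (1997) proved that the largest absolute entry of $\mathbf A^{-1}$, over invertible $n\times n$ matrices $\mathbf A$ with entries in $\{0,1\}$, is $n^{(1/2+o(1))n}$. Take an extremal $\mathbf A$ with $n=k-1$ and rows $\mathbf A_i$. Let $\mathbf S$ have first row $(1,\dots,1)$ and further rows $(1,\mathbf 1-2\mathbf A_i)$. Then $\mathbf S$ is invertible, and
$$
(b_2,\dots,b_k)^T=\tfrac12\mathbf A^{-1}(u_1-u_2,\dots,u_1-u_k)^T.
$$
Each of these biases is the difference of two breakpoints, which gives the claimed rate.

   Finally, suppose a reflection with coefficients $\mathbf c$ lies on the breakplane with address $\mathbf s$. Genericity gives $\mathbf c=\mathbf s\mathbf S^{-1}$. By Lemma 2.1, $\mathbf c=e_h+2\mathbf a$ for some $h$ and some integer vector $\mathbf a$ with sum zero. All entries of $\mathbf S$ are odd, so all entries of $\mathbf a\mathbf S$ are even. Thus $\mathbf s$ is congruent modulo $4$ to the $h$th row of $\mathbf S$, and hence equal to it. Therefore $\mathbf c=e_h$, and the reflection is a training point. ∎
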